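\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Strange Attractors and Extensive Chaos\\ in Self-Attention Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent simulations suggest that self-attention with constant weights is chaotic for three
particles on an ellipse, and that coupling such systems produces a growing number of expanding
directions. We prove that both phenomena occur. The three-particle system has horseshoes and
strange attractors at parameters arbitrarily close to those of a gradient system. For $M$
identical groups of three particles coupled by masked two-head attention, we find an open set of
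weights, independent of $M$, for which every orbit in a trapping region has at least $cM$
positive Lyapunov exponents. This proves a conjecture of Mireles James. Finally, we determine the
dimensions in which a single unmasked head can be extensively chaotic. The topological entropy of
$N$ particles on an ellipse is always $O(\log N)$, while in every embedding dimension $d\ge3$ it
is of order $N$ for an open set of weights.
\end{abstract}

\section{Introduction}

A transformer \cite{Vaswani} updates each token of a prompt, layer after layer, by a weighted
average of all the tokens. When depth is treated as time, the tokens become interacting
particles on a compact manifold \cite{Lu,Sander,GLPR}, and one can ask which kinds of long-term
behavior the interaction allows. See \cite{Survey} for a recent survey.

We study the model of Mireles James \cite{MJ}, in which $N$ particles move on an ellipsoid
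$\{x\in\mathbb R^d:x^\top Wx=1\}$ with constant query, key, and value matrices $Q,K,V$ and
inverse temperature $\beta$. Put
\[
u_i=W^{1/2}x_i,\qquad A=W^{1/2}VW^{-1/2},\qquad B=\beta W^{-1/2}Q^\top KW^{-1/2}.
\]
Then the $u_i$ lie on the unit sphere and satisfy
\begin{equation}\label{eq:model}
\dot u_i=\Pi_{u_i}\sum_{j=1}^N\alpha_{ij}Au_j,\qquad
\alpha_{ij}=\frac{e^{u_i^\top Bu_j}}{\sum_k e^{u_i^\top Bu_k}},\qquad \Pi_u=I-uu^\top .
\end{equation}
Every pair $(A,B)$ arises in this way. Note that $\beta$ has been absorbed into $B$.

If $B$ is symmetric and is a positive multiple of $A$, then \eqref{eq:model} is a gradient
system and all orbits converge; see \cite{GLPR} and \cite[Theorem 1]{MJ}. For $d=2$ and $N=3$,
Proposition 2 of \cite{MJ} shows that convergence fails when $A$ has nonreal eigenvalues, because
the synchronized states then form a periodic orbit. That paper also gives numerical evidence of
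chaotic attractors. It conjectures that, for suitable couplings of three-particle systems, the
number of positive Lyapunov exponents grows with the number of subsystems.

Our purpose is to pass from periodic orbits to proofs of chaos. By a \emph{strange attractor}
of a three-dimensional flow we mean a compact attracting set carrying an ergodic
Sinai--Ruelle--Bowen (SRB) measure whose Lyapunov exponents have signs $(+,0,-)$. Such a measure
describes the statistics of a set of initial conditions of positive volume.

\begin{theorem}[Chaos for three particles]\label{thm:three}
Let $d=2$ and $N=3$. Every neighborhood in $\mathbb R^8$ of the gradient parameters
$(A,B)=(-I,-\frac23I)$ contains
\begin{enumerate}
\item[(a)] a nonempty open set of parameters for which \eqref{eq:model} has a hyperbolic
horseshoe, and hence positive topological entropy;
\item[(b)] a set of parameters, not of Lebesgue measure zero, for which \eqref{eq:model} has a
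strange attractor.
\end{enumerate}
\end{theorem}

Three is the least possible number of particles on an ellipse, since flows on surfaces have
zero entropy \cite{Young}.

Next, let $d=2$ and divide $3M$ particles into groups $G_1,\dots,G_M$ of three. The masked
two-head system of \cite[Section 4.3]{MJ} is
\begin{equation}\label{eq:twohead}
\dot u_i=\Pi_{u_i}\left(
\frac{\sum_{j\in G_m}e^{u_i^\top Bu_j}Au_j}{\sum_{j\in G_m}e^{u_i^\top Bu_j}}
+\varepsilon\,
\frac{\sum_{j\notin G_m}e^{u_i^\top B'u_j}A'u_j}{\sum_{j\notin G_m}e^{u_i^\top B'u_j}}
\right),\qquad i\in G_m .
\end{equation}
For a flow $\Phi^t$, define the $k$th Lyapunov exponent at $\theta$ by
\[
\lambda_k(\theta)=\liminf_{t\to\infty}\frac1t\log s_k\bigl(D\Phi^t(\theta)\bigr),
\]
where $s_1\ge s_2\ge\cdots$ are the singular values. A \emph{trapping region} is a nonempty open
set whose closure is mapped into it by $\Phi^T$ for some $T>0$.

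\begin{theorem}[Extensive chaos for coupled groups]\label{thm:coupled}
There is a nonempty open set of parameters $(A,B,A',B',\varepsilon)$, each of which admits a
constant $c>0$ with the following property. For every $M\ge2$, system \eqref{eq:twohead} has a
trapping region $\mathcal O_M\subset\mathbb T^{3M}$ such that
\[
\lambda_{\lceil cM\rceil}(\theta)\ge c\qquad\text{for every }\theta\in\mathcal O_M,
\]
and its topological entropy is at least $cM$. The open set contains parameters with $\|A'\|=1$
and $\varepsilon>0$ arbitrarily small.
\end{theorem}

This proves the conjecture, with the largest possible order of growth. The exponents are those
of an open set of initial conditions, and the weights do not change with $M$. The last theorem
shows that the mask is needed for extensive entropy on an ellipse, and only there.

\begin{theorem}[Entropy without a mask]\label{thm:entropy}
Let $h_N$ be the topological entropy of \eqref{eq:model}.
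\begin{enumerate}
\item[(a)] If $d=2$, then $h_N\le C\log N$ for all $A,B,N$, where $C$ depends only on $\|A\|$
and $\|B\|$.
\item[(b)] If $d\ge3$, there is a nonempty open set of pairs $(A,B)$, each of which admits
$c,C>0$ such that $cN\le h_N\le CN$ for all sufficiently large $N$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
Our examples come from bifurcation analysis, and the constants $c$ are not explicit. We do not
validate the particular matrices simulated in \cite{MJ}. In particular, the two heads in
Theorem~\ref{thm:coupled} have different matrices, as the architecture permits. That theorem
relies on the published computer-assisted result \cite{CTZ}. No other numerical input is used.
\end{remark}

Besides \cite{MJ}, the closest works on non-gradient attention concern oscillations for a linear
kernel \cite{Li} and rotating mean-field states \cite{Chang}. Chaos has been observed numerically
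in other attention models \cite{Poc,Jaca}, but we know of no published proof for
\eqref{eq:model}. For chaos among identical phase oscillators see \cite{Bick}. Bands of
$O(\log N)$ exceptional exponents in globally coupled systems were found, by simulation and
heuristic arguments, by Takeuchi et al.\ \cite{Takeuchi}.

Several of our tools are classical. Section~\ref{sec:splay} locates a circle of equilibria at
which the whole Jacobian vanishes. In Section~\ref{sec:three} its unfolding gives the normal form
of the $1{:}3$ resonance \cite{Arnold} with periodic forcing, to which we apply Melnikov's
method. In Section~\ref{sec:coupled} a second unfolding gives Lorenz attractors, by the
triple-zero rescaling of Shilnikov, Shilnikov, and Turaev \cite{SST}; see also \cite{KKST}. The
use of volume expansion to keep such attractors chaotic under perturbation is due to Turaev and
Shilnikov \cite{TS}, and maximum norms are a standard way to obtain estimates independent of
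system size \cite{PS}. Section~\ref{sec:many} proves Theorem~\ref{thm:entropy}.

\medskip
\noindent\textbf{Norms.} On a product of many factors we use the maximum of the norms of the
factors, and the induced operator norms. A derivative of a softmax average, with respect to the
particles or the matrices, is a polynomial in softmax averages of bounded quantities. In these
norms, derivatives of any fixed order are therefore bounded independently of the number of
particles.

\section{Three particles near the splay circle}\label{sec:splay}

Let $d=2$ and $N=3$, and label the particles by $j\in\{-1,0,1\}$ modulo $3$. Set
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
u_j=\begin{pmatrix}\cos\theta_j\\ \sin\theta_j\end{pmatrix}.
\]
We work in the five-parameter family
\begin{equation}\label{eq:family}
A=-I+\kappa J+bR,\qquad B=(\rho-\tfrac23)I+rJ+qR .
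\end{equation}
Equation \eqref{eq:model} becomes $\dot\theta_j=F_j(\theta)=\sum_k\alpha_{jk}g_{jk}$, with
$\alpha_{jk}$ proportional to $e^{s_{jk}}$. Writing $\chi=\theta_k-\theta_j$, we have
\begin{align*}
g_{jk}&=(Ju_j)^\top Au_k=-\sin\chi+\kappa\cos\chi-b\sin(\theta_j+\theta_k),\\
s_{jk}&=u_j^\top Bu_k=(\rho-\tfrac23)\cos\chi-r\sin\chi+q\cos(\theta_j+\theta_k).
\end{align*}
The \emph{splay circle} consists of the equilateral configurations $\theta_j=\phi+2\pi j/3$.
When the five parameters vanish these are equilibria. Each particle then gives weight $\sigma$ to
each of the others and $1-2\sigma$ to itself, where
\[
\sigma=\frac{e}{1+2e}\in\left(\tfrac13,\tfrac12\right).
\]
Define
\[
k_0=\frac{5\sqrt3}{12}\sigma,\qquad
\Omega=(1-3\sigma)\kappa+\tfrac32\sigma r,\qquad
n=(3\sigma-1)b+\tfrac32\sigma q .
\]

\begin{proposition}[Expansion at the splay circle]\label{prop:expansion}
If the parameters vanish and $\theta_j=\phi+2\pi j/3+\xi_j$, then
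\begin{equation}\label{eq:quadratic}
F_j=k_0\bigl[(\xi_{j+1}-\xi_j)^2-(\xi_{j-1}-\xi_j)^2\bigr]+O(|\xi|^3).
\end{equation}
On the splay circle the following hold to first order in the parameters, with
$\partial_k=\partial/\partial\theta_k$. First,
\begin{equation}\label{eq:drift}
F_j=\Omega+n\sin2\theta_j .
\end{equation}
If $b=q=0$, then
\begin{equation}\label{eq:isotropic}
\partial_{j\pm1}F_j=\sigma\Bigl[\tfrac34\rho\mp\tfrac1{\sqrt3}
\bigl(2\kappa+\tfrac34r+\Omega\bigr)\Bigr].
\end{equation}
If $\kappa=r=n=0$ and $\phi=0$, then
\begin{equation}\label{eq:diagonal}
\partial_{\pm1}F_0=\tfrac34\sigma(\rho+q),\qquad
\partial_0F_{\pm1}=\sigma\bigl(b+\tfrac34\rho-\tfrac34q\bigr).
\end{equation}
\end{proposition}

\begin{proof}
At zero parameters the numerator of $F_j$ is
$f(\theta_{j+1}-\theta_j)+f(\theta_{j-1}-\theta_j)$, where
$f(\chi)=-e^{-\frac23\cos\chi}\sin\chi$. This function is odd, and
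\[
f'(\chi)=-e^{-\frac23\cos\chi}\bigl(\cos\chi+\tfrac23\sin^2\chi\bigr).
\]
Thus $f'(2\pi/3)=0$ and $f''(2\pi/3)=\frac{5\sqrt3}6e^{1/3}$. The denominator is
$e^{1/3}/\sigma+O(|\xi|)$, which proves \eqref{eq:quadratic}.

For a derivative $\partial$ with respect to an angle or a parameter,
\begin{equation}\label{eq:derivative}
\partial F_j=\sum_k\alpha_{jk}\bigl[\partial g_{jk}+(g_{jk}-F_j)\,\partial s_{jk}\bigr].
\end{equation}
On the splay circle at zero parameters, the weighted averages of $\cos\chi$ and $\sin^2\chi$ are
$1-3\sigma$ and $\frac32\sigma$, and odd functions of $\chi$ have average zero. Since
$\theta_j+\theta_k=2\theta_j+\chi$, this gives \eqref{eq:drift}.

For $\partial=\partial_k$ with $k\ne j$, only one term of \eqref{eq:derivative} remains. In case
\eqref{eq:isotropic} its bracket is
\[
\tfrac12-\kappa s+\bigl(-s-\tfrac\kappa2-\Omega\bigr)\bigl((\tfrac23-\rho)s+\tfrac r2\bigr),
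\qquad s=\pm\tfrac{\sqrt3}2 .
\]
In case \eqref{eq:diagonal} the matrices are diagonal and $F_j$ vanishes to first order. The two
brackets are $-A_{22}(\frac12+\frac34B_{11})$ and $-\frac12A_{22}-\frac34A_{11}B_{22}$. All of
these vanish at zero parameters. Expanding them and multiplying by $\sigma$ completes the proof.
\end{proof}

\section{Horseshoes and strange attractors in the three-dimensional model}\label{sec:three}

\subsection{Reduction to a forced planar system}

Take $b=0$, let $\zeta=e^{2\pi\ii/3}$, and introduce coordinates
$(\phi,w)\in\mathbb T\times\mathbb C$ near the splay circle by
\[
\theta_j=\phi+2\pi j/3+\xi_j,\qquad \xi_j=\im(w\zeta^j).
\]
Since $\sum\xi_j=0$, the bracket in \eqref{eq:quadratic} equals
\[
-3\xi_j(\xi_{j+1}-\xi_{j-1})=\tfrac{3\sqrt3}2\im(\bar w^2\zeta^j).
\]
On the splay circle, $\sin2\theta_j=-\im(e^{-2\ii\phi}\zeta^j)$. When $q=0$ the field is
invariant under rotations, and the linear terms \eqref{eq:isotropic} multiply $w$ by
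\begin{equation}\label{eq:nu}
\nu=(\zeta-1)\partial_{j+1}F_j+(\bar\zeta-1)\partial_{j-1}F_j
=-\tfrac94\sigma\rho-\ii\sigma\bigl(2\kappa+\tfrac34r+\Omega\bigr).
\end{equation}
The circle $w=0$ is exactly invariant when $q=0$, so $\dot w$ has no terms involving only
$\kappa,r,\rho$. Consequently, for $w,\kappa,r,\rho=O(\delta)$ and $q=O(\delta^2)$,
\[
\dot w=\nu w+\tfrac{15}8\sigma\bar w^2-\tfrac32\sigma qe^{-2\ii\phi}+O(\delta^3),\qquad
\dot\phi=\Omega+O(\delta^2).
\]

The linear map $(\kappa,r)\mapsto(\Omega,2\kappa+\frac34r)$ has determinant
$\frac34(1-7\sigma)\neq0$. Given real $\gamma,\mu$ and small $\delta>0$, we may therefore choose
the parameters so that
\[
\Omega=\delta/2,\qquad \nu=(\ii-\gamma)\delta,\qquad q=\frac{16\mu\delta^2}{45\sigma^2}.
\]
Substitute $w=-8\ii\delta U/(15\sigma)$ and use $\tau=2\phi$ as time. We obtain
\begin{equation}\label{eq:forced}
\frac{dU}{d\tau}=-\gamma U+\ii\bigl(U-\bar U^2-\mu e^{-\ii\tau}\bigr)
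\end{equation}
up to an error which, with any fixed number of derivatives in $(U,\tau,\gamma,\mu)$, is
$O(\delta)$ on compact sets. Cyclic relabeling of the particles acts by
\begin{equation}\label{eq:symmetry}
(\tau,U)\longmapsto(\tau+4\pi/3,\ \zeta U).
\end{equation}
This is a symmetry of \eqref{eq:forced}, and of the exact system for every $(A,B)$.

\subsection{Splitting of the separatrix triangle}

For $\gamma=\mu=0$ and $U=x+\ii y$, equation \eqref{eq:forced} reads
\[
x'=-y(1+2x),\qquad y'=x-x^2+y^2,
\]
with Hamiltonian $\mathcal H=\frac12(x^2+y^2)+xy^2-\frac13x^3$. The points $1,\zeta,\bar\zeta$
are saddles with eigenvalues $\pm\sqrt3$. The sides of the triangle which they span form a
heteroclinic cycle. The side from $\zeta$ to $\bar\zeta$ is
\[
x=-\tfrac12,\qquad y(\tau)=-\tfrac{\sqrt3}2\tanh\bigl(\tfrac{\sqrt3}2\tau\bigr).
\]
For small $\gamma,\mu$ the saddles continue to hyperbolic periodic solutions. The unstable
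manifold of the solution near $\zeta$ and the stable manifold of the solution near $\bar\zeta$
cross $\{y=0\}$ in graphs over the crossing time $s$. Let $\mu\Delta$ be the difference of the
values of $\mathcal H$ on these graphs.

\begin{proposition}[Splitting function]\label{prop:melnikov}
Let $\gamma=\mu\ell$ with $\ell$ bounded. Then, in the $C^2$ sense in $(s,\ell)$,
\[
\Delta=m_0\sin s-\tfrac{\sqrt3}2\ell+O(\mu),\qquad m_0=\frac{\pi}{\sinh(\pi/\sqrt3)}.
\]
In particular, for $\gamma=0$ and small $\mu\ne0$, the period map of \eqref{eq:forced} has a
hyperbolic horseshoe.
\end{proposition}

\begin{proof}
By Melnikov's formula \cite[Section 4.5]{GH}, the splitting is a smooth function whose
first-order term is the integral of $d\mathcal H$, applied to the perturbation, along the
unperturbed connection. On that connection $\mathcal H_y=0$ and
$\mathcal H_x=y'=-\frac34\operatorname{sech}^2(\frac{\sqrt3}2\tau)$. The integral is
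\[
\int_{-\infty}^{\infty}y'(\tau)\bigl(\tfrac\gamma2-\mu\sin(\tau+s)\bigr)\,d\tau
=-\tfrac{\sqrt3}2\gamma+\mu m_0\sin s .
\]
For $\ell=0$ the function $\Delta$ has simple zeros. By \eqref{eq:symmetry} there are transverse
connections along all three sides. The inclination lemma gives a transverse homoclinic orbit,
and the Smale--Birkhoff theorem gives the horseshoe.
\end{proof}

\subsection{Homoclinic tangencies and attractors}

We use the following result of Mora and Viana \cite{MV}, with the SRB measure supplied by the
application to homoclinic bifurcations in Wang and Young \cite{WY}. Suppose a $C^\infty$
one-parameter family of surface diffeomorphisms has, at parameter $0$, a saddle fixed point with
multipliers $e^{\lambda_-}<1<e^{\lambda_+}$, where $\lambda_-+\lambda_+<0$ and
$\lambda_-/\lambda_+$ is irrational. Suppose the saddle has a quadratic homoclinic tangency which
unfolds with nonzero speed. Then every neighborhood of $0$ contains a set of parameters of
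positive measure for which there is a H\'enon-like attractor, carrying an ergodic SRB measure
with one positive and one negative exponent. The result is local near the closure of the orbit
of tangency, so it applies to Poincar\'e maps of flows.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix $\gamma=0$ and a small $\mu\ne0$. The horseshoe of Proposition~\ref{prop:melnikov} survives
$C^1$-small perturbations. It is therefore present in the exact system for every small $\delta$,
and then for all nearby $(A,B)$. As $\delta\to0$ the matrices tend to $(-I,-\frac23I)$. This
proves (a).

For (b), take the quotient of a neighborhood of the splay circle by the free $\mathbb Z_3$ action
\eqref{eq:symmetry}. The three saddle orbits become a single periodic orbit with positive
multipliers, and zeros of $\Delta$ become homoclinic orbits. Fix a small $\mu_0>0$, let
$\mu\in[\mu_0,2\mu_0]$, and then take $\delta$ sufficiently small. The splitting function of the
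exact system is $C^2$-close to $m_0\sin s-\frac{\sqrt3}2\ell$. By the implicit function theorem,
the equations $\Delta=\partial_s\Delta=0$ have a solution $(s,\ell)$ near
$(\pi/2,\,2m_0/\sqrt3)$, depending smoothly on $\mu$, with
\[
\partial_s^2\Delta\ne0,\qquad \partial_\ell\Delta\ne0 .
\]
This is a quadratic tangency. Changing $\ell$ changes only $\rho$, so $\rho$ unfolds it with
nonzero speed.

In the time $\tau$, the Floquet exponents $\lambda_\pm$ of the saddle are close to $\pm\sqrt3$.
The divergence of \eqref{eq:forced} gives
\[
\lambda_++\lambda_-=-2\mu\ell+O(\delta)<0 .
\]
Hence $1+\lambda_-/\lambda_+$ is nonzero and approximately doubles as $\mu$ goes from $\mu_0$ to
$2\mu_0$. In particular it is not constant.

In the full parameter space $\mathbb R^8$, the tangency persists on a smooth hypersurface
transverse to the $\rho$ direction. The function $\lambda_-/\lambda_+$ has nonzero differential
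at some point of this hypersurface, so it is irrational almost everywhere near that point. The
quoted theorem applies to the line in the $\rho$ direction through each point where it is
irrational. By Fubini's theorem, the parameters for which the quotient flow has a strange
attractor do not form a null set. Finally, attracting sets lift to the threefold cover, and an
ergodic component of the lifted measure is an SRB measure with the same exponents.
\end{proof}

\section{Coupled systems with many expanding directions}\label{sec:coupled}

H\'enon-like attractors can be destroyed by small perturbations, so we do not use them as
building blocks. We use the external head to give each group a Lorenz attractor instead.

\subsection{Persistence uniformly in the number of groups}

Let $S$ denote the Shimizu--Morioka vector field
\begin{equation}\label{eq:SM}
X'=Y,\qquad Y'=X-\gamma_1Y-XZ,\qquad Z'=-\gamma_2Z+X^2,
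\end{equation}
and $\varphi^t$ its flow. Capi\'nski, Turaev, and Zgliczy\'nski \cite{CTZ} proved that it has a
Lorenz attractor for an open set of positive $(\gamma_1,\gamma_2)$. We fix one such pair, and use
only the singular hyperbolicity of the attractor. That is, there is a compact attracting set
$\Lambda$, whose only equilibrium is the origin, with a continuous invariant dominated splitting
$E^s\oplus E^c$ into a line and a plane. The line is uniformly contracted, and area in the plane
is uniformly expanded. Fix a closed ball $\mathcal B$ containing $\Lambda$ in its interior.

\begin{proposition}[Weakly coupled Lorenz attractors]\label{prop:persistence}
There are $\eta,c>0$ with the following property. For any $M$, consider a smooth system
\[
\mathbf y_m'=S(\mathbf y_m)+H_m(\mathbf y_1,\dots,\mathbf y_M),\qquad 1\le m\le M,
\]
with $\|H\|_{C^1(\mathcal B^M)}\le\eta$. It has a trapping region whose forward orbit stays in
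$\mathcal B^M$ and on which $\lambda_{\lceil cM\rceil}\ge c$. This region contains a smooth disc
whose volume grows at exponential rate at least $cM$.
\end{proposition}

\begin{proof}
Different factors visit different parts of $\Lambda$, so we first compare the rates on $E^s$ and
$E^c$ at unrelated points. For an ergodic measure on $\Lambda$, let $\lambda_1\ge\lambda_2$ be
the exponents on $E^c$ and $\lambda_3$ the exponent on $E^s$. Their sum is the divergence
$-\gamma_1-\gamma_2$, and $\lambda_1+\lambda_2>0$. Thus $\lambda_1>0$ and
$\lambda_3<-\gamma_1-\gamma_2$. One exponent is $0$, unless the measure sits at the origin, in
which case one exponent is $-\gamma_2$. In both cases that exponent must be $\lambda_2$, so
$\lambda_2\ge-\gamma_2$.

The uniform growth rate of a continuous subadditive cocycle on a compact set is the supremum of
its rates over ergodic measures \cite{SS}. We apply this to $D\varphi^t|E^s$ and to
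$(D\varphi^t|E^c)^{-1}$. It gives $T,p>0$ such that, everywhere on $\Lambda$,
\begin{equation}\label{eq:rates}
\|(D\varphi^T|E^c)^{-1}\|<p,\qquad \|D\varphi^T|E^s\|<\frac1{4p},\qquad
|\det(D\varphi^T|E^c)|>4 .
\end{equation}

Extend the splitting continuously near $\Lambda$. Choose a small compact neighborhood
$\mathcal U\subset\operatorname{int}\mathcal B$ of $\Lambda$ with
$\varphi^t(\mathcal U)\subset\operatorname{int}\mathcal U$ for $t>0$. By Gronwall's inequality,
the time-$T$ map $\Phi^T$ of the coupled system is within $C\eta$ of the product map in
$C^1(\mathcal U^M)$, with $C$ independent of $M$. So for small $\eta$ the interior of
$\mathcal U^M$ is a trapping region. In the splitting $(\bigoplus E^c)\oplus(\bigoplus E^s)$,
\[
D\Phi^T=\begin{pmatrix}P_c+\mathcal E_{11}&\mathcal E_{12}\\
\mathcal E_{21}&P_s+\mathcal E_{22}\end{pmatrix}.
\]
Here $P_c$ and $P_s$ are block diagonal with blocks satisfying \eqref{eq:rates}, and
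$\|\mathcal E_{ij}\|\le1/(8p)$, provided $\mathcal U$ and then $\eta$ are small. These choices do
not depend on $M$.

Let $\Gamma:\bigoplus E^c\to\bigoplus E^s$ be linear with $\|\Gamma\|\le1$, and put
$\widetilde P=P_c+\mathcal E_{11}+\mathcal E_{12}\Gamma$. Then
$\|P_c^{-1}\widetilde P-I\|\le\frac14$. The image of the graph of $\Gamma$ is the graph of
\[
(P_s\Gamma+\mathcal E_{21}+\mathcal E_{22}\Gamma)\widetilde P^{-1},
\]
whose norm is at most $\frac1{2p}\cdot\frac{4p}3<1$. Every eigenvalue of $P_c^{-1}\widetilde P$
has modulus at least $\frac34$, so
\[
|\det\widetilde P|\ge4^M(3/4)^{2M}\ge2^M .
\]
By iteration, $D\Phi^t$ multiplies volume on such a graph by at least $C_M^{-1}e^{c_0Mt}$, where
$c_0=T^{-1}\log2$ and $C_M$ does not depend on $t$ or on the point. Any small $2M$-dimensional
disc tangent to such graphs has the required growth.

We have shown that $s_1\cdots s_{2M}\ge C_M^{-1}e^{c_0Mt}$. Gronwall's inequality also gives
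$s_1\le C_Me^{C_0t}$, with $C_0\ge c_0$ independent of $M$. Take
$k=\lceil c_0M/(2C_0)\rceil$. From $s_1\cdots s_{2M}\le s_1^{k-1}s_k^{2M-k+1}$ we obtain
\[
(2M-k+1)\lambda_k\ge c_0M-(k-1)C_0\ge c_0M/2,
\]
and hence $\lambda_k\ge c_0/4$.
\end{proof}

\subsection{One group in a frozen external field}\label{sec:frozen}

Take $\kappa=r=0$ in \eqref{eq:family}, and introduce a parameter $\psi=2\pi/3+\omega$. We first
study the auxiliary system
\begin{equation}\label{eq:frozen}
\dot\theta_0=F_0-\varepsilon\cos\psi\,\sin\theta_0,\qquad
\dot\theta_{\pm1}=F_{\pm1}-\varepsilon\sin\theta_{\pm1},
\end{equation}
in the coordinates
\[
\theta_0=\phi-\tfrac23x,\qquad \theta_{\pm1}=\pm(\psi+z)+\phi+\tfrac13x .
\]
Since $A$ and $B$ are diagonal, the system commutes with $\theta_j\mapsto-\theta_{-j}$. This map
fixes $z$ and changes the sign of $\xi=(\phi,x)^\top$. Therefore
\begin{equation}\label{eq:taylor}
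\begin{aligned}
\dot\xi&=(L+zL_1)\xi+O(z^2|\xi|+|\xi|^3),\\
\dot z&=E_0+E_1z+\mathcal Q(\xi)+O(z^2+|z||\xi|^2+|\xi|^4),
\end{aligned}
\end{equation}
where $L=(l_{ij})$ and $L_1$ are matrices and $\mathcal Q$ is a quadratic form. All coefficients
are analytic in $(\omega,\rho,b,q,\varepsilon)$.

When these five parameters vanish, \eqref{eq:quadratic} gives, up to cubic terms,
\begin{equation}\label{eq:base}
\dot\phi=0,\qquad \dot x=-6k_0xz,\qquad \dot z=k_0(3z^2-x^2).
\end{equation}
By \eqref{eq:drift} and \eqref{eq:base}, to first order in the parameters,
\begin{equation}\label{eq:first}
E_0=-\tfrac{\sqrt3}2(n+\varepsilon),\qquad l_{11}=\tfrac12\varepsilon,\qquad l_{21}=-3n .
\end{equation}

\begin{proposition}[A triple zero eigenvalue]\label{prop:triple}
For every small $\varepsilon>0$ there are $\omega,\rho,b,q=O(\varepsilon)$ for which
\[
E_0=E_1=\tr L=\det L=0,\qquad
l_{21}=3\varepsilon+O(\varepsilon^2),\qquad l_{22}=-\tfrac12\varepsilon+O(\varepsilon^2).
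\]
At this point, $(\omega,\rho,b,q)\mapsto(E_0,E_1,\tr L,\det L)$ is a local diffeomorphism.
\end{proposition}

\begin{proof}
We claim that $(\varepsilon,E_0,l_{12},E_1,\tr L)$ are local coordinates at the origin of
parameter space. Consider a direction along which all five vanish to first order. Then
$\varepsilon=n=0$ by \eqref{eq:first}, and $\sum_k\partial_kF_j=0$ to first order by
\eqref{eq:drift}. By \eqref{eq:base}, $\omega$ does not contribute to $l_{12}$. Hence
\eqref{eq:diagonal} and $n=0$ give
\[
l_{12}=\tfrac23(\partial_1F_0-\partial_0F_1)=\tfrac23\sigma\bigl(\tfrac32q-b\bigr)
=\tfrac23(1-4\sigma)b .
\]
So $b=q=0$. Now \eqref{eq:nu} and \eqref{eq:base} give
\[
E_1=6k_0\omega-\tfrac94\sigma\rho,\qquad \tr L=-6k_0\omega-\tfrac94\sigma\rho,
\]
and $\omega=\rho=0$. This proves the claim.

In these coordinates set $E_0=E_1=\tr L=0$ and $l_{12}=s\varepsilon$, with $s$ bounded. Then
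\eqref{eq:first} gives the stated values of $l_{21}$ and $l_{22}=-l_{11}$, and
\[
\det L=-l_{11}^2-l_{12}l_{21}=\varepsilon^2\bigl(-\tfrac14-3s+O(\varepsilon)\bigr).
\]
The last factor is analytic and has a simple zero at $s=-\frac1{12}+O(\varepsilon)$. There
$\partial\det L/\partial l_{12}\ne0$, which proves the final assertion.
\end{proof}

Fix a small $\varepsilon>0$. For small $\delta>0$, use Proposition~\ref{prop:triple} to arrange
\[
E_0=0,\qquad E_1=-\gamma_2\delta,\qquad \tr L=-\gamma_1\delta,\qquad \det L=-\delta^2 .
\]
From now on $\delta$ is small depending on $\varepsilon$. Constants in bounds by powers of
$\delta$ may depend on $\varepsilon$, while those in bounds by powers of $\varepsilon$ are
absolute.

Replace $\phi$ by the coordinate $y=l_{21}\phi+l_{22}x$, so that
\begin{equation}\label{eq:phi}
\phi=\bigl(\tfrac16+O(\varepsilon)\bigr)x+y/l_{21}.
\end{equation}
Let $x=O(\delta^{3/2})$, $y=O(\delta^{5/2})$, and $z=O(\delta^2)$. Equation \eqref{eq:taylor} and
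the Cayley--Hamilton identity for $L$ give
\begin{align*}
\dot x&=y+O(\delta^{7/2}),\\
\dot y&=\delta^2x-\gamma_1\delta y+axz+O(\delta^{9/2}),\\
\dot z&=-\gamma_2\delta z-k_1x^2+O(\delta^4).
\end{align*}
By \eqref{eq:base} and \eqref{eq:phi}, the two new coefficients are
\[
a=-6k_0l_{22}+O(\varepsilon^2)=3k_0\varepsilon+O(\varepsilon^2)>0,\qquad
k_1=k_0+O(\varepsilon)>0 .
\]
The substitution
\begin{equation}\label{eq:scaling}
x=\frac{\delta^{3/2}X}{\sqrt{ak_1}},\qquad y=\frac{\delta^{5/2}Y}{\sqrt{ak_1}},\qquad
z=-\frac{\delta^2Z}{a},\qquad \tau=\delta t
\end{equation}
therefore turns \eqref{eq:frozen} into \eqref{eq:SM}, with an analytic error which is
$O(\delta)$ on bounded subsets of $\mathbb C^3$.

\subsection{Producing the field with the external head}

The field felt by one group in \eqref{eq:twohead} fluctuates with the other groups, and the
coupling $\varepsilon$ is much larger than the rate $\delta$ of the motion just found. We choose
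the external head so that these fluctuations remain small after the rescaling.

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
Keep $A,B,\psi$ from Section~\ref{sec:frozen}, let $e_1=(1,0)^\top$, and set
\[
A'=e_1e_1^\top,\qquad B'=-\delta^{-1/2}e_1e_1^\top .
\]
The external head adds $-\varepsilon C_i\sin\theta_i$ to $\dot\theta_i$. Here $C_i$ is the average
of $\cos\theta_j$ over the other groups, with weights proportional to
$\exp(-\delta^{-1/2}\cos\theta_i\cos\theta_j)$.

Label the particles of each group by their type $0$ or $\pm1$, and use the coordinates
\eqref{eq:scaling} in each group. Let each triple $(X_m,Y_m,Z_m)$ range over the complex
$1$-neighborhood of $\mathcal B$. All the following estimates are uniform in $M$. In each group,
\[
\cos\theta_0=1-\tfrac12\theta_0^2+O(\delta^6),\qquad
\cos\theta_{\pm1}=\cos\psi-\sin\psi\,\bigl(z\pm(\phi+\tfrac13x)\bigr)+O(\delta^3).
\]
Since $\cos\psi$ is close to $-\frac12$, a particle of type $0$ gives all its external weight to
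types $\pm1$, apart from an amount exponentially small in $\delta^{-1/2}$. The weights on types
$\pm1$ agree up to factors $1+O(\delta)$. Likewise, a particle of type $\pm1$ gives all but an
exponentially small amount to type $0$, with weights agreeing up to factors $1+O(\delta)$. In
particular the denominators do not vanish. Writing $\langle\cdot\rangle$ for the mean over the
other groups, we find
\[
C_0=\cos\psi-\sin\psi\,\langle z\rangle+O(\delta^{5/2}),\qquad
C_{\pm1}=1-\tfrac12\langle\theta_0^2\rangle+O(\delta^4).
\]
Thus $\dot\theta_0$ and $\dot\theta_{\pm1}$ differ from their values in \eqref{eq:frozen} by
\[
\varepsilon\sin\psi\;\theta_0\langle z\rangle+O(\delta^4)
\qquad\text{and}\qquad
\pm\tfrac\varepsilon2\sin\psi\,\langle\theta_0^2\rangle+O(\delta^4),
\]
respectively. By \eqref{eq:phi}, $\theta_0=(-\frac12+O(\varepsilon))x+O(\delta^{5/2})$.

The first leading term changes $\dot x$ by $O(\delta^{7/2})$ and does not enter $\dot z$. It
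enters $\dot y$ with the factor $\frac13l_{21}-l_{22}=O(\varepsilon)$, and so contributes
$O(\varepsilon^2)\,x\langle z\rangle$, whereas $a$ is of order $\varepsilon$. The second leading
term has opposite signs for the two particles, so it enters only $\dot z$, where it contributes
$O(\varepsilon)\langle x^2\rangle$. After the substitution \eqref{eq:scaling}, system
\eqref{eq:twohead} becomes
\begin{align*}
X_m'&=Y_m+O(\delta^{1/2}),\\
Y_m'&=X_m-\gamma_1Y_m-X_mZ_m+O(\varepsilon)\,X_m\langle Z\rangle+O(\delta^{1/2}),\\
Z_m'&=-\gamma_2Z_m+X_m^2+O(\varepsilon)\,\langle X^2\rangle+O(\delta^{1/2}).
\end{align*}
Cauchy's estimate, applied along complex lines, converts these bounds into $C^1$ bounds on
$\mathcal B^M$ in the maximum norm. Choose $\varepsilon$ and then $\delta$ so small that the
perturbation of the product system has $C^1$ norm at most $\eta/2$ for every $M\geq 2$.

With the coordinates now fixed, the vector field depends continuously on
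$(A,B,A',B',\varepsilon)$ in $C^1$, uniformly in $M$. The bound $\eta$ therefore holds on a
neighborhood of these parameters which is independent of $M$. Proposition~\ref{prop:persistence}
gives the trapping region and the exponents, with rates multiplied by $\delta$ in the original
time. By Yomdin's theorem \cite{Yomdin}, the topological entropy of a $C^\infty$ map of a compact
manifold is at least the volume growth rate of any smooth disc. This gives the entropy bound.
\end{proof}

\section{Entropy of unmasked many particle systems}\label{sec:many}

We use Ruelle's inequality \cite{Ruelle}, which bounds the entropy of an ergodic measure by the
sum of its positive exponents. We also use the variational principle, by which the topological
entropy is the supremum of the entropies of ergodic measures. Apart from $\zeta$ and the notation
of \eqref{eq:forced}, auxiliary symbols are defined afresh in this section.

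\subsection{A logarithmic bound on the ellipse}

Particles on a circle cannot pass one another, and their gaps have a fixed sum. We show that
this leaves little room for volume growth, once volume is measured in a suitable norm.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(a)]
We may assume $N\ge2$. All particles solve the same nonautonomous scalar equation, so
coincidences and cyclic order are preserved. An ergodic measure is therefore concentrated on
configurations of $n\le N$ distinct clusters, with fixed members and fixed cyclic order. We
restrict the flow to the corresponding invariant $n$-torus. If $m_k$ is the fraction of particles
in cluster $k$, then $\dot\theta_i=f(\theta_i,\theta)$, where $u(s)=(\cos s,\sin s)^\top$ and
\[
f(s,\theta)=\frac{\sum_km_ke^{u(s)^\top Bu(\theta_k)}\,u'(s)^\top Au(\theta_k)}
{\sum_km_ke^{u(s)^\top Bu(\theta_k)}} .
\]
With $C$ depending only on $\|A\|$ and $\|B\|$,
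\begin{equation}\label{eq:bounds}
|\partial_s^lf|\le C,\qquad |\partial_s^l\partial_{\theta_k}f|\le Cm_k,\qquad 0\le l\le3 .
\end{equation}

Choose lifts $\theta_1<\dots<\theta_n<\theta_{n+1}=\theta_1+2\pi$. Let
$g_i=\theta_{i+1}-\theta_i$ for $1\le i\le n$, and put $g_0=1$. To a tangent vector $\xi$, with
$\xi_{n+1}=\xi_1$, associate $\eta\in\mathbb R^{n+1}$ by
\[
\eta_0=\xi_1,\qquad \eta_i=(\xi_{i+1}-\xi_i)/g_i\quad(1\le i\le n).
\]
This map is injective, since $\xi_k=\sum_{0\le j<k}g_j\eta_j$. For $i\ge1$, $\eta_i$ is the
variation of $\log g_i$, and
\[
\frac d{dt}\log g_i=\int_0^1f_s(\theta_i+rg_i,\theta)\,dr .
\]
The variational equation thus takes the form $\dot\eta=\mathcal J\eta$, where
$|\mathcal J_{0j}|\le Cg_j$ and
\[
\mathcal J_{ij}=g_j\Bigl(a_i\mathbf 1_{\{i>j\}}+b_i\mathbf 1_{\{i=j\}}+\sum_{k>j}c_{ik}\Bigr),
\qquad i\ge1 .
\]
Here $a_i$, $b_i$, $c_{ik}$ are the integrals over $0\le r\le1$ of $f_{ss}$, $rf_{ss}$,
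$\partial_{\theta_k}f_s$, evaluated at $s=\theta_i+rg_i$. By \eqref{eq:bounds} we have
$|a_i|,|b_i|\le C$, $|c_{ik}|\le Cm_k$, and
\[
|a_{i+1}-a_i|\le C(g_i+g_{i+1}),\qquad |c_{i+1,k}-c_{ik}|\le Cm_k(g_i+g_{i+1}).
\]
So the $j$th column of $\mathcal J$ has supremum and total variation at most $Cg_j$. Summation by
parts, together with $\sum_jg_j=1+2\pi$, gives
\begin{equation}\label{eq:steps}
\mathcal J=\sum_{j,k=0}^nt_{kj}\,\mathbf 1_{[0,k]}\,e_j^\top,\qquad \sum_{j,k}|t_{kj}|\le C,
\end{equation}
where $e_j$ is a coordinate vector and $\mathbf 1_{[0,k]}$ is the indicator of $\{0,\dots,k\}$.

We now use the dyadic device behind the Rademacher--Menshov inequality and the logarithmic bound
for triangular truncation \cite{KP}. Let $L=\lceil\log_2(n+1)\rceil$. Let $I$ range over the
dyadic subintervals of $\{0,\dots,2^L-1\}$, with indicators restricted to $\{0,\dots,n\}$, and
define
\[
\|\eta\|_*^2=\min\Bigl\{\sum_I\gamma_I^2:\ \eta=\sum_I\gamma_I\mathbf 1_I\Bigr\}.
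\]
This is a quotient of a Euclidean norm, so it comes from an inner product. Each index lies in
$L+1$ dyadic intervals, and each initial segment is a disjoint union of at most $L+1$ of them.
Hence
\[
|\eta_j|\le\sqrt{L+1}\,\|\eta\|_*,\qquad \|\mathbf 1_{[0,k]}\|_*\le\sqrt{L+1}.
\]
For every projection $P$ which is orthogonal for this inner product, \eqref{eq:steps} gives
\[
\tr(P\mathcal J)=\sum_{j,k}t_{kj}\,(P\mathbf 1_{[0,k]})_j\le C(L+1).
\]

The logarithmic derivative of the volume spanned by any number of independent solutions of
$\dot\eta=\mathcal J\eta$ is such a trace, with $P$ the projection onto their span. So volumes of
every dimension grow at rate at most $C\log N$ in the norm $\|\cdot\|_*$. By Poincar\'e
recurrence, almost every orbit has arbitrarily large times at which all its gaps exceed a fixed
positive number. At these times $\|\eta\|_*$ is uniformly comparable to $|\xi|$. The sum of the
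positive Lyapunov exponents is therefore at most $C\log N$. Ruelle's inequality and the
variational principle finish the proof.
\end{proof}

\begin{remark}[Other unmasked models]
The proof uses only the form $\dot\theta_i=f(\theta_i,\theta)$ and the bounds \eqref{eq:bounds}.
It therefore covers any fixed number of unmasked heads, as well as identical phase oscillators
with smooth pairwise mean-field coupling.
\end{remark}

\subsection{A chaotic passenger on the sphere}

Consider three particles obeying \eqref{eq:model}, which we call \emph{drivers}. A
\emph{passenger} is a further particle which attends only to the drivers and does not influence
them.

\begin{proposition}[A horseshoe over a periodic orbit]\label{prop:passenger}
For every $d\ge3$ there is a nonempty open set of pairs $(A,B)$ for which the drivers have a
hyperbolic periodic orbit, along which the period map of a passenger has a hyperbolic horseshoe.
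\end{proposition}

\begin{proof}
Both properties are open, so one example suffices. First let $d=3$. Write points as
$(Y,y_3)\in\mathbb C\times\mathbb R$, and take
\[
A(Y,y_3)=(aY,y_3),\qquad B(Y,y_3)=(pY,0),\qquad a,p\in\mathbb C .
\]

\emph{A rotating triangle.} Define
\[
m(\xi)=\frac{\sum_j\zeta^je^{\re(\bar\xi\zeta^j)}}{\sum_je^{\re(\bar\xi\zeta^j)}}
=\frac\xi2+\frac{\bar\xi^2}8+O(|\xi|^3).
\]
Fix $r,h>0$ with $r^2+h^2=1$. Let $\mathcal C$ be the circle of driver configurations
$(re^{\ii\phi}\zeta^j,h)$, and put $P=r^2\bar p$. The attention output at $(e^{\ii\phi}Y,y_3)$,
before projection, is
\[
\bigl(e^{\ii\phi}ar\,m(PY/r),\ h\bigr).
\]
If $a=(1+\ii\Omega)/m(P)$ with $\Omega$ real, then $\mathcal C$ is invariant and
$\dot\phi=\Omega$. In the rotating frame, a passenger near the north pole satisfies
\begin{equation}\label{eq:passenger}
\dot Y=\nu Y+\frac{a\bar P^2}{8r}\bar Y^2+O(|Y|^3),\qquad
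\nu=(1+\ii\Omega)\mathcal R(P)-h-\ii\Omega,
\end{equation}
where
\[
\mathcal R(P)=\frac P{2m(P)}=1-\frac{\bar P^2}{4P}+O(|P|^2).
\]
The remainder has derivative $O(|P|)$. At a positive real point, the differential of $\bar P^2/P$
is the invertible map $2\,d\bar P-dP$. Hence $\mathcal R$ is a local diffeomorphism at every
small real $P_0>0$. Set $h=\mathcal R(P_0)\in(0,1)$, so that $\nu=0$ at $(P,\Omega)=(P_0,0)$.
Then $r^2=P_0/2+O(P_0^2)$, and the corresponding real values of $a$ and $p$ are
\[
a_0=r^{-2}+O(1),\qquad p_0=2+O(r^2).
\]

\emph{Normal hyperbolicity.} At these values $\mathcal C$ consists of equilibria. Write the
horizontal coordinates of the drivers as $rW_j$, with $W_j\in\mathbb R^2$. Let $\langle W\rangle$
and $\Sigma$ be the mean and covariance matrix of the three points $W_j$. Expanding the softmax
gives, in $C^1$ on bounded sets,
\[
\dot W_j=a_0\langle W\rangle+(2\Sigma-I)W_j-\bigl(W_j^\top\langle W\rangle\bigr)W_j+O(r^2).
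\]
On $\mathcal C$ we have $\langle W\rangle=0$ and $\Sigma=\frac12I$. Split variations into
translations and variations of mean zero. The latter have the form $GW_j$ with
$G\in\mathbb R^{2\times2}$. The Jacobian has bounded off-diagonal blocks. Its diagonal blocks are
$a_0I+O(1)$ and, up to $O(r^2)$, the map $G\mapsto G+G^\top$. Taking a Schur complement, we see
that as $r\to0$ two eigenvalues are $a_0+O(1)$ and the others tend to $2,2,2,0$. The last is
exactly zero and belongs to the tangent of $\mathcal C$. We fix $P_0$ so small that $\mathcal C$
is normally hyperbolic.

\emph{Forcing the passenger.} Add $\varepsilon A_1$ and $\varepsilon B_1$ to the matrices, where
\[
A_1(Y,y_3)=(f_1y_3,\ f_2\re Y),\qquad B_1(Y,y_3)=(0,\ \re Y),\qquad f_1,f_2\in\mathbb R .
\]
We compute the first-order change of the attention output at $(a_0,p_0)$, with the drivers on
$\mathcal C$. Under the attention weights of a driver at longitude $\vartheta$, the horizontal
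positions have covariance $r^2\operatorname{diag}(m_1,m_2)$ in the radial and azimuthal frame,
with
\[
m_2=\frac{3}{2(e^{3P_0/2}+2)}<\frac12 .
\]
The radial, azimuthal, and vertical changes at this driver are
\[
h(f_1+a_0r^2m_1)\cos\vartheta,\qquad -h(f_1+a_0r^2m_2)\sin\vartheta,\qquad
f_2\,r\,m(P_0)\cos\vartheta .
\]
Choose $f_1=-a_0r^2m_2$. Then choose $f_2$ so that the radial and vertical components are in the
ratio $r:h$. The change is now normal to the sphere, so the driver field on $\mathcal C$ is
unchanged to first order. At the north pole the weights are equal, and the horizontal change is
the real number
\[
k_3=f_1h+\tfrac12a_0r^2=a_0r^2\bigl(\tfrac12-hm_2\bigr)>0 .
\]

Keep $r,h$ fixed. For small $\delta>0$, take $\Omega=\delta$ and solve $\nu=\ii\delta$ for
$P=P_0+O(\delta)$. A normally hyperbolic circle of equilibria persists as an invariant circle,
with any prescribed finite smoothness in the parameters \cite{Fenichel}. Its displacement from
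$\mathcal C$ vanishes for $\varepsilon=0$. By our choice of $f_1,f_2$, the
$\varepsilon$-derivative of the displacement vanishes at $\delta=\varepsilon=0$. The displacement
is therefore $O(|\varepsilon|\delta+\varepsilon^2)$.

Put $k_2=a_0P_0^2/(8r)$ and $\varepsilon=-\mu\delta^2/(k_2k_3)$. The invariant circle is within
$O(\delta^3)$ of $\mathcal C$, and on it $\dot\phi=\delta+O(\delta^3)$. It is thus a hyperbolic
periodic orbit. For $Y=O(\delta)$, equation \eqref{eq:passenger} becomes
\[
\dot Y=\ii\delta Y+k_2\bar Y^2-\frac{\mu\delta^2}{k_2}e^{-\ii\phi}+O(\delta^3).
\]
With $Y=-\ii\delta U/k_2$ and $\tau=\phi$, this is \eqref{eq:forced} with $\gamma=0$, up to an
error which is $O(\delta)$ together with its $U$-derivatives. Proposition~\ref{prop:melnikov}
gives a horseshoe for fixed small $\mu\ne0$ and all sufficiently small $\delta$.

For $d>3$, extend $A$ and $B$ by zero. An additional coordinate $y_l$ of a particle obeys
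$\dot y_l=-\varrho\, y_l$, where $\varrho$ is the inner product of the particle with its attention
output. This is close to $1$ for the drivers and close to $h$ for the passenger. The new
directions are contracted, so both sets remain hyperbolic.
\end{proof}

\subsection{A positive fraction of passengers}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(b)]
The Jacobian is bounded independently of $N$, and hence so is every exponent. Ruelle's inequality
gives $h_N\le CN$.

For the lower bound, take $(A,B)$ from Proposition~\ref{prop:passenger}. Consider three drivers
and $n$ passengers. The return map to a small section of the periodic orbit of the drivers has
the form
\[
\mathcal P(x,y_1,\dots,y_n)=\bigl(g(x),f(x,y_1),\dots,f(x,y_n)\bigr).
\]
Here $0$ is a hyperbolic fixed point of $g$, and $f(0,\cdot)$ has a horseshoe $\Lambda$, contained
in one chart near the pole. There are $h_0,\epsilon_0>0$ such that, for all large $T$, the
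horseshoe has at least $e^{h_0T}$ orbit segments of length $T$ which are $\epsilon_0$-separated.

Fix a small $\eta>0$. For large $N$, write $N=3k+n$ with $\eta N/2\le n\le\eta N$. Restrict
\eqref{eq:model} to the invariant submanifold on which $3k$ particles form three clusters of size
$k$. The remaining $n$ particles make up a fraction at most $\eta$ of the terms of each softmax
sum. So the restricted vector field is within $C\eta$ in $C^1$ of the field of three drivers and
$n$ passengers. Its return map $\widetilde{\mathcal P}$ is within $C\eta$ in $C^1$ of
$\mathcal P$, on a neighborhood of $\{0\}\times\Lambda^n$ of fixed radius. The constants are
independent of $N$.

Along any orbit of $\mathcal P$ in $\{0\}\times\Lambda^n$, consider the operator
\[
(\xi_t)_{t\in\mathbb Z}\longmapsto(\xi_{t+1}-D\mathcal P\,\xi_t)_{t\in\mathbb Z}
\]
on bounded sequences. We invert it by solving first for the driver component and then for each
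passenger separately. By hyperbolicity of $0$ and $\Lambda$, the inverse is bounded independently
of $n$ and of the orbit. The second derivatives of $\mathcal P$ are also bounded independently of
$n$. For small $\eta$, the contraction mapping theorem therefore gives an orbit of
$\widetilde{\mathcal P}$ which stays within $C\eta$ of the given orbit for all time.

Choose $\eta$ so that this distance is less than $\epsilon_0/4$. The closure of the union of
these orbits is a compact invariant set of $\widetilde{\mathcal P}$. It has at least $e^{nh_0T}$
segments of length $T$ which are $\epsilon_0/2$-separated, so its entropy is at least $nh_0$. The
return times are bounded by some $T_0$ independent of $N$. Abramov's formula for the entropy of a
suspension gives
\[
h_N\ge\frac{nh_0}{T_0}\ge\frac{\eta h_0}{2T_0}\,N .\qedhere
\]
\end{proof}

\section{Conclusions}

The convergence theorem for symmetric attention does not extend to any neighborhood of the full
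set of gradient parameters, and the resulting recurrence can be a strange attractor with only
three particles. With many particles, the amount of chaos depends on both the architecture and
the dimension. On an ellipse, the cyclic order keeps the entropy of unmasked attention at most
logarithmic. Either a mask or one more embedding dimension allows linear growth.

Three questions remain open here. We do not know whether the logarithm in
Theorem~\ref{thm:entropy}(a) is attained. The sets constructed for Theorem~\ref{thm:entropy}(b)
are of saddle type, and one would like to find attractors with extensive entropy for a single
unmasked head when $d=3$. Finally, a proof of chaos at the specific parameters simulated in
\cite{MJ} will probably require validated numerics.

\end{document}
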